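# Barriers Between Local Minimizers in $\mathcal L_\infty$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based methods for $\mathcal L_\infty$ model reduction seek local minimizers. We ask how much the error must increase, along a continuous path of descriptor systems of the same order $r$, before a better model can be reached. The system matrices are real and unstructured, and the numbers of inputs and outputs are arbitrary. Without stability constraints, we prove that this barrier is at most twice the optimal error at order $r$. For asymptotically stable models, it is at most twice the optimal stable error at order $r+1$. Neither bound depends on the starting model, although for $r\ge2$ both problems can have local minimizers that are worse than the optimum by an arbitrarily large factor. Scalar examples show, for every $r$, that the orders $r$ and $r+1$ in the bounds cannot be increased, and that the constant 2 cannot be replaced by a number less than 1. With a prescribed stability margin and $r\ge3$ no such bound holds: barriers occur even when the given system is itself feasible.

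## 1. Introduction

Let $H$ be a real rational transfer matrix that is bounded on the imaginary axis. By its order we mean its McMillan degree. A reduced model $S=(\hat A,\hat E,\hat B,\hat C,\hat D)$ of order $r$ is a real descriptor system

$$\hat E x'(t)=\hat Ax(t)+\hat Bu(t),\qquad y(t)=\hat Cx(t)+\hat Du(t)$$

with $\hat A,\hat E\in\mathbb R^{r\times r}$ and transfer function $H(s;S)=\hat C(s\hat E-\hat A)^{-1}\hat B+\hat D$. Its error is

$$\mathcal F(S):=\|H-H(\cdot\,;S)\|_{\mathcal L_\infty}=\sup_{\omega\in\mathbb R}\sigma_{\max}\big(H({\rm i}\omega)-H({\rm i}\omega;S)\big).$$

Mengi [13] minimizes $\mathcal F$ locally, and discusses the problem both with and without constraints on the poles. This leads to three feasible sets:

- $\mathcal D_r$ consists of the systems whose pencil $s\hat E-\hat A$ is regular, has index at most one, and has no eigenvalue on the imaginary axis.
- $\mathcal D_r^{\rm s}\subset\mathcal D_r$ consists of the (asymptotically) stable systems, whose finite eigenvalues have negative real parts.
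- $\mathcal D_r^{\beta}\subset\mathcal D_r^{\rm s}$, for a prescribed $\beta<0$, consists of the systems whose finite eigenvalues have real parts at most $\beta$.

We denote the infima of $\mathcal F$ over these sets by $\varepsilon_r$, $\varepsilon_r^{\rm s}$ and $\varepsilon_r^\beta$.

The objective is nonconvex, so a descent method may be trapped at a poor model. Our question is how deep such a trap can be.

Two systems are *equivalent* if they have the forms $(\hat A,\hat E,\hat B,\hat C,\hat D)$ and $(L\hat AM,L\hat EM,L\hat B,\hat CM,\hat D)$ with $L,M$ invertible. A path *joins* $S_0$ to $S_1$ if it is continuous in the five matrices, starts at $S_0$, and ends at a system equivalent to $S_1$. Equivalence transformations map paths to paths and preserve transfer functions and eigenvalues, so such paths can be reversed and concatenated. The largest *barrier* in $\mathcal D_r$ is

$$\Delta_r:=\sup_{S_0,S_1\in\mathcal D_r}\Big[\inf_{S(\cdot)}\ \sup_t\mathcal F(S(t))-\max\{\mathcal F(S_0),\mathcal F(S_1)\}\Big],$$

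where the infimum is over the paths in $\mathcal D_r$ that join $S_0$ to $S_1$. We define $\Delta_r^{\rm s}$ and $\Delta_r^\beta$ in the same way, using the other two feasible sets. The three problems turn out to behave differently.

| Feasible set | Bound valid for every $H$ | Least order of a stable $H$ with a positive barrier |
|---|---|---|
| $\mathcal D_r$ | $\Delta_r\le2\varepsilon_r$ | $r+1$ |
| $\mathcal D_r^{\rm s}$ | $\Delta_r^{\rm s}\le2\varepsilon_{r+1}^{\rm s}$ | $r+2$ |
| $\mathcal D_r^\beta$, $r\ge3$ | no multiple of $\varepsilon_r^\beta$ suffices | at most $r$ |

Two remarks are needed. First, we determine the best constants in the first two rows only up to a factor of two: both lie in $[1,2]$. Second, our paths use unstructured matrices. The implementation in [13] keeps $\hat A$ tridiagonal and $\hat E$ diagonal, and we do not claim the upper bounds for paths confined to that pattern.

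### 1.1. Literature and Contributions

Best rational approximations in the uniform norm need not be unique [10], and computing them is NP-hard, even for scalar stable systems, when $r$ is part of the input [6]. Different local optimizers can return quite different errors on the same benchmark [17]. These facts say nothing about the height of the barriers. To our knowledge, that height has not been studied in $\mathcal L_\infty$ model reduction. A similar quantity is studied for neural networks in [4].

The closest results concern *full-order* $\mathcal H_\infty$ control. Using the change of variables in [15], Hu and Zheng [11] prove that the strict sublevel sets are path-connected up to similarity. Tang and Zheng [16] prove that nondegenerate stationary points are globally optimal. In our setting, the full-order theory covers a stable $H$ of order at most $r$, where nothing is reduced.

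For lower orders, the attainable errors are characterized by Lyapunov inequalities and a rank condition [12, 9]. When just one state is removed, an optimal model is known explicitly [7] and can also be found from linear matrix inequalities [3]. This identifies the optimum, but does not exclude other valleys.

We go beyond the full-order connectivity theorem in two directions. We remove stability, which requires paths through singular $\hat E$. For stable models, we show that connectivity survives the removal of one state, despite the rank condition. The bounds for arbitrary $H$ then follow from the elementary fact, familiar from persistent homology [2], that a uniform perturbation of size $\delta$ changes barriers by at most $2\delta$. Finally, we construct the examples that make the table sharp and show that the shallow traps can be arbitrarily poor.

### 1.2. Outline

Section 2 introduces a certificate for the error that is affine in the descriptor matrices. Sections 3 and 4 prove the two upper bounds. Section 5 contains the matching examples and the poor local minimizers. Section 6 treats stability margins.

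## 2. Certificates for the $\mathcal L_\infty$ Error

We first show that the endpoints of a path may be assumed to have invertible $\hat E$.

**Lemma 2.1.** *Every system in $\mathcal D_r$ (respectively $\mathcal D_r^{\rm s}$) is joined to a system with $\hat E=I$ by a path in the same set along which the transfer function is constant.*

*Proof.* The system is equivalent to one with $\hat E={\rm diag}(I,0)$ and $\hat A={\rm diag}(A_1,-I)$. Partitioning $\hat B$ and $\hat C$ conformally, its transfer function is $C_1(sI-A_1)^{-1}B_1+C_2B_2+\hat D$. Shrink $B_2$ to zero while keeping $C_2B_2+\hat D$ fixed. Then let $\hat E={\rm diag}(I,\tau I)$ with $\tau$ increasing from 0 to 1. The new eigenvalues equal $-1/\tau$. ∎

Now fix a reference system $G(s)=C(sI-A)^{-1}B+D$, where $A\in\mathbb R^{\nu\times\nu}$ has no imaginary eigenvalue. Let $S$ have symmetric $\hat E$. For $\gamma>0$, $T\in\mathbb R^{r\times\nu}$ and symmetric $Y\in\mathbb R^{\nu\times\nu}$, consider the quadratic form

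$$\begin{aligned}N(\xi,x,u,w):={}&\gamma|u|^2+\gamma|w|^2-2w^T(C\xi+Du-\hat Cx-\hat Du)-2\xi^TY(A\xi+Bu)\\&-2(x-T\xi)^T\big(\hat Ax+\hat Bu-\hat ET(A\xi+Bu)\big).\end{aligned}\tag{2.1}$$

We call $(T,Y)$ a *certificate for $S$ at level $\gamma$* if $N$ is positive definite. This is a descriptor version of the linearizing change of variables in [15], with no sign conditions on $Y$ or $\hat E$. Three properties follow directly from (2.1).

- **(P1)** For fixed $T$, the form $N$ is affine in $(\gamma,Y,S)$.
- **(P2)** A certificate remains a certificate under small perturbations of $T$.
- **(P3)** If $(T,Y)$ is a certificate for $S$ and $M$ is invertible, then $(M^{-1}T,Y)$ is a certificate for $(M^T\hat AM,M^T\hat EM,M^T\hat B,\hat CM,\hat D)$ at the same level.

We use the strict Kalman–Yakubovich–Popov lemma [14, Theorem 1] in the following form, which requires neither stability nor controllability. If $A_e$ has no imaginary eigenvalue and $\|C_e(sI-A_e)^{-1}B_e+D_e\|_{\mathcal L_\infty}<\gamma$, then there is a real symmetric $V$ such that

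$$\gamma|u|^2-\gamma^{-1}|C_e\zeta+D_eu|^2-2\zeta^TV(A_e\zeta+B_eu)\tag{2.2}$$

is positive definite in $(\zeta,u)$.

**Lemma 2.2.**

**(i)** *If $S$ has a certificate at level $\gamma$, then $S\in\mathcal D_r$ and $\|G-H(\cdot\,;S)\|_{\mathcal L_\infty}<\gamma$. If also $\hat E\succeq0$, then $S\in\mathcal D_r^{\rm s}$.*

**(ii)** *If $S\in\mathcal D_r$ has invertible $\hat E$ and $\|G-H(\cdot\,;S)\|_{\mathcal L_\infty}<\gamma$, then an equivalent system has a certificate at level $\gamma$. If $S$ is stable, this system can be chosen with $\hat E=I$.*

*Proof.* (i) Setting $\xi,u,w$ to zero gives $\hat A+\hat A^T\prec0$. As $\hat E$ is symmetric, there is $c>0$ such that

$$\operatorname{Re}x^*({\rm i}\omega\hat E-\hat A)x\ge c|x|^2\qquad(\omega\in\mathbb R,\ x\in\mathbb C^r).$$

Thus $({\rm i}\omega\hat E-\hat A)^{-1}$ exists and is bounded uniformly in $\omega$, which implies $S\in\mathcal D_r$. If $\hat E\succeq0$, the inequality remains true with ${\rm i}\omega$ replaced by any $s$ with $\operatorname{Re}s\ge0$, so $S$ is stable.

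Extend $N$ to a Hermitian form, and substitute

$$\xi=({\rm i}\omega I-A)^{-1}Bu,\qquad x=({\rm i}\omega\hat E-\hat A)^{-1}\hat Bu,\qquad w=e/\gamma,$$

where $e=(G({\rm i}\omega)-H({\rm i}\omega;S))u$. The last two terms of (2.1) become the real parts of $-2{\rm i}\omega\,\xi^*Y\xi$ and $-2{\rm i}\omega(x-T\xi)^*\hat E(x-T\xi)$, so they vanish. Hence $\gamma|u|^2-|e|^2/\gamma\ge c'|u|^2$ with $c'>0$ independent of $\omega$.

(ii) Assume $\hat E=I$. Apply (2.2) to the error system, with $\zeta=(\xi,x)$ and $A_e={\rm diag}(A,\hat A)$, and let $W=V_{22}$. Setting $\xi$ and $u$ to zero gives $W\hat A+\hat A^TW\prec0$. So $W$ is invertible, and $W\succ0$ if $S$ is stable. With $T=-W^{-1}V_{21}$ and $Y=V_{11}-T^TWT$, we have

$$\zeta^TV\zeta=\xi^TY\xi+(x-T\xi)^TW(x-T\xi).$$

For the equivalent system $(W\hat A,W,W\hat B,\hat C,\hat D)$, the form $N$ is therefore the sum of (2.2) and $\gamma|w-\gamma^{-1}(C_e\zeta+D_eu)|^2$, and is positive definite. In the stable case, apply (P3) with $M=W^{-1/2}$. ∎

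## 3. A Barrier Bound for the Unconstrained Problem

In suitable realizations, a straight line segment is already a low path.

**Theorem 3.1.** *Let $S_0,S_1\in\mathcal D_r$ have invertible $\hat E$, and let $\delta>0$. There are systems $\widetilde S_0,\widetilde S_1$ equivalent to $S_0,S_1$ such that, for all $t\in[0,1]$, the system $S(t)=(1-t)\widetilde S_0+t\widetilde S_1$ belongs to $\mathcal D_r$ and*

$$\mathcal F(S(t))\le(1-t)\mathcal F(S_0)+(2-t)\mathcal F(S_1)+\delta.\tag{3.1}$$

*Consequently $\Delta_r\le2\varepsilon_r$ for every $H$ and $r$.*

*Proof.* Take $G=H(\cdot\,;S_1)$ as the reference system, with $\nu=r$. Let $d=\|G-H(\cdot\,;S_0)\|_{\mathcal L_\infty}$, so that $d\le\mathcal F(S_0)+\mathcal F(S_1)$.

By Lemma 2.2(ii), systems equivalent to $S_0$ and $S_1$ have certificates $(T_0,Y_0)$ and $(T_1,Y_1)$ at levels $d+\delta$ and $\delta$. The matrices $T_j$ are square, so by (P2) we may assume that they are invertible. Applying (P3) with $M=T_j$ gives systems $\widetilde S_j$ with certificates $(I,Y_j)$.

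By (P1), $S(t)$ has a certificate at level $(1-t)d+\delta$. Lemma 2.2(i) shows that $S(t)\in\mathcal D_r$ and

$$\mathcal F(S(t))\le\mathcal F(S_1)+\|G-H(\cdot\,;S(t))\|_{\mathcal L_\infty}\le\mathcal F(S_1)+(1-t)d+\delta,$$

which proves (3.1).

For the last claim, choose $S_\star\in\mathcal D_r$ with $\mathcal F(S_\star)\le\varepsilon_r+\delta$. By Lemma 2.1 and (3.1), every $S\in\mathcal D_r$ is joined to $S_\star$ by a path on which $\mathcal F\le\mathcal F(S)+2\varepsilon_r+3\delta$. Concatenate two such paths and let $\delta\to0$. ∎

The descriptor form is essential here. The number of stable eigenvalues is constant along any path in $\mathcal D_r$ on which $\hat E$ stays invertible. When this number differs at the two endpoints, the segment moves eigenvalues between the half-planes through infinity.

## 4. A Barrier Bound Under Asymptotic Stability Constraints

For stable models we can afford one more state in the reference system. In this section $\nu=r+1$, all eigenvalues of $A$ have negative real parts, and $\gamma>0$ is fixed. The realization of $G$ need not be minimal.

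The matrix $T$ now has a kernel, which no change of the reduced coordinates can alter. We must therefore move $T$ as well. Define the following sets of symmetric matrices:

$$\begin{aligned}\mathcal Q&=\{Q:\ A^TQ+QA+\gamma^{-1}C^TC\prec0\},&\mathcal C&=\{Q-Y:\ Q\in\mathcal Q,\ Y\in\mathcal Y\},\\ \mathcal Y&=\{Y:\ A^TY+YA+\gamma^{-1}YBB^TY\prec0\},\quad&\mathcal Z&=\{Z\in\mathcal C:\ \lambda_{\min}(Z)=0\}.\end{aligned}$$

The sets $\mathcal Q$ and $\mathcal Y$ are convex, the latter by a Schur complement, and so is $\mathcal C$. The next lemma is a form of the rank characterization in [12, 9] that keeps track of $T$.

**Lemma 4.1.** *Let $T\in\mathbb R^{r\times(r+1)}$. Some system with $\hat E=I$ has a certificate of the form $(T,Y)$ at level $\gamma$ if and only if $T^TT\in\mathcal Z$.*

*Proof.* The projection lemma [5, Lemma 3.1] states that $\Psi+L^T\Theta M+M^T\Theta^TL\succ0$ holds for some $\Theta$ if and only if the symmetric matrix $\Psi$ is positive definite on both $\ker L$ and $\ker M$. For fixed $T$, $Y$ and $\hat E=I$, the remaining matrices enter $N$ only through the term

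$$2\begin{bmatrix}T\xi-x\\w\end{bmatrix}^T\begin{bmatrix}\hat A&\hat B\\\hat C&\hat D\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}.$$

The restrictions of $N$ to the subspaces $\{x=T\xi,\ w=0\}$ and $\{x=0,\ u=0\}$ are

$$\gamma|u|^2-2\xi^TY(A\xi+Bu)\qquad\text{and}\qquad\gamma|w|^2-2w^TC\xi-2\xi^T(Y+T^TT)A\xi.$$

They are positive definite exactly when $Y\in\mathcal Y$ and $Y+T^TT\in\mathcal Q$. Such a $Y$ exists exactly when $T^TT\in\mathcal C$. Finally, $\lambda_{\min}(T^TT)=0$ always holds, since $T$ has more columns than rows. ∎

**Lemma 4.2.** *Any two matrices in $\mathcal Z$ are connected by a continuous path in $\mathcal Z$.*

*Proof.* Let $K\succ0$ solve $A^TK+KA=-I$, and let $Q_0$ solve $A^TQ_0+Q_0A+\gamma^{-1}C^TC=0$. Every $Q\in\mathcal Q$ satisfies $Q\succ Q_0$, and $Q_0+\tau K\in\mathcal Q$ for all $\tau>0$. Hence any two elements of $\mathcal Q$ have a common lower bound in $\mathcal Q$.

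The elements of $\mathcal Y$ are exactly the inverses of the symmetric solutions of $AP+PA^T+\gamma^{-1}BB^T\prec0$, all of which are positive definite. Applying the same argument to $P$ shows that any two elements of $\mathcal Y$ have a common upper bound in $\mathcal Y$.

It follows that for $Z_0,Z_1\in\mathcal Z$ there is $Z_-\in\mathcal C$ with $Z_-\preceq Z_0$ and $Z_-\preceq Z_1$. The polygonal path from $Z_0$ through $Z_-$ to $Z_1$ lies in $\mathcal C$, and $\lambda_{\min}\le0$ on it. Apply to this path the continuous map

$$Z\mapsto Z+\tau(Z)K,\qquad\tau(Z)=-\lambda_{\min}(K^{-1/2}ZK^{-1/2})\ge0.$$

The map fixes $Z_0$ and $Z_1$, and its values are singular and positive semidefinite. They lie in $\mathcal C$ because $\mathcal Q+\tau K\subset\mathcal Q$ for $\tau\ge0$. ∎

**Theorem 4.3.**

**(i)** *Let $G$ be stable and of order at most $r+1$, and let $\gamma>0$. Any two systems in*
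$$\mathcal S=\{S\in\mathcal D_r^{\rm s}:\ \|G-H(\cdot\,;S)\|_{\mathcal L_\infty}<\gamma\}$$
*are joined by a path in $\mathcal S$.*

**(ii)** *For every $H$ and $r$, we have $\Delta_r^{\rm s}\le2\varepsilon_{r+1}^{\rm s}$.*

*Proof.* (i) Realize $G$ with exactly $r+1$ states, adding decoupled stable states if necessary. Being joined by a path in $\mathcal S$ is an equivalence relation, and we show that it has at most one class.

For $T$ with $T^TT\in\mathcal Z$, let $\mathcal S(T)$ be the set of systems with $\hat E=I$ that have a certificate $(T,Y)$ at level $\gamma$ for some $Y$. This set is nonempty by Lemma 4.1, convex by (P1), and contained in $\mathcal S$ by Lemma 2.2(i). It therefore lies in a single class, which we denote by $[T]$. By Lemmas 2.1, 2.2(ii) and 4.1, every class has this form.

By (P2), $[T']=[T]$ for all $T'$ near $T$. By (P3), $[OT]=[T]$ for every orthogonal $O$. Each $Z\in\mathcal Z$ has rank at most $r$, so $Z=T^TT$ for some $T\in\mathbb R^{r\times(r+1)}$, and $T$ is unique up to an orthogonal left factor. Thus $[T]$ depends only on $Z$.

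This function of $Z$ is locally constant. Otherwise there would be a sequence $T_j^TT_j\to Z$ in $\mathcal Z$ whose classes all differ from that of $Z$. The $T_j$ are bounded, so a subsequence converges to a factor $T$ of $Z$. Then $[T_j]=[T]$ eventually along the subsequence, a contradiction. By Lemma 4.2, the function is constant.

(ii) Given $\delta>0$, choose a stable $G$ of order at most $r+1$ with $\|H-G\|_{\mathcal L_\infty}<\varepsilon_{r+1}^{\rm s}+\delta$. Two stable systems with errors at most $f$ belong to $\mathcal S$ for $\gamma=f+\varepsilon_{r+1}^{\rm s}+\delta$. On the path given by (i), we have $\mathcal F\le f+2\varepsilon_{r+1}^{\rm s}+2\delta$. ∎

The bounds can be used without knowing the optimal errors, since any computed model gives an upper estimate for them. They also have an a priori form. If $H$ is stable with Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$, then $\varepsilon_k\le\varepsilon_k^{\rm s}\le\sum_{j>k}\sigma_j$ by [7, Theorem 9.7]. Hence

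$$\Delta_r\le2\sum_{j\ge r+1}\sigma_j,\qquad\Delta_r^{\rm s}\le2\sum_{j\ge r+2}\sigma_j.$$

## 5. Sharpness of the Bounds and Poor Local Minimizers

From now on all systems are scalar, and $\|\cdot\|$ denotes the $\mathcal L_\infty$ norm. For $a>0$ let

$$U_a(s)=\frac{a-s}{a+s}.$$

The substitution $z=U_a(s)$ preserves orders and maps the closed right half-plane, including infinity, onto the closed unit disk. We also use that the transfer function of a system in $\mathcal D_r$ with singular $\hat E$ has order at most $r-1$.

### 5.1. The Unconstrained Problem

**Theorem 5.1.** *Let $1\le k\le r$, $0<b<1$ and $z=U_1(s)$. The function*

$$H=\frac{(1-b^2)z^k}{1-bz^{r+k}}$$

*is stable, has order $r+k$, and satisfies $\varepsilon_r\le b$. Every realization $S_0\in\mathcal D_r$ of $bz^{-r}$ is a local minimizer with $\mathcal F(S_0)=1$. There is $c>0$ such that every path in $\mathcal D_r$ from $S_0$ to a system with $\mathcal F<1$ contains a system with $\mathcal F\ge1+c$. If $k=r$, one can take $c=b$.*

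For $k=1$ this gives $\Delta_r>0=\varepsilon_{r+1}$. For $k=r$ it gives $\Delta_r\ge b\ge\varepsilon_r$. In both cases the local minimizer is worse than the optimum by a factor of at least $1/b$.

*Proof.* Put $g=1-bz^{r+k}$ and $R_0=bz^{-r}$. On the unit circle,

$$H-R_0=z^k\,\bar g/g,\qquad H-z^k=bz^{r+2k}\,\bar g/g.$$

Hence $\mathcal F(S_0)=1$ and $\varepsilon_r\le b$.

Call $R$ antistable if it is analytic in $|z|\ge1$, including at infinity. Let $\mu$ be the probability measure on the circle with density proportional to $|g|^{-2}$. For antistable $R$, the function

$$(R_0-R)\,\overline{(H-R_0)}\,|g|^{-2}=(R_0-R)\,z^{-k}(1-bz^{-r-k})^{-2}$$

contains only negative powers of $z$, so its mean is zero. Therefore

$$\|H-R\|^2\ge\int|H-R|^2\,d\mu=1+\int|R-R_0|^2\,d\mu.\tag{5.1}$$

The realization $S_0$ has invertible $\hat E$ and all its eigenvalues equal 1. Nearby systems are thus antistable, and $S_0$ is a local minimizer.

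Now follow a path from $S_0$ to a system with $\mathcal F<1$. As long as $\hat E$ is invertible, the eigenvalues stay in the right half-plane and $\mathcal F\ge1$ by (5.1). So there is a first time at which $\hat E$ is singular. The finite eigenvalues at that time are limits of earlier ones, and are not imaginary. Hence the transfer function $R=\sum_{j\ge0}c_jz^{-j}$ at that time is antistable and has order at most $r-1$.

The Hankel matrix $[c_{i+j-1}]_{i,j=1}^r$ is then singular, whereas that of $R_0$ is $b$ times a permutation matrix. The last integral in (5.1) is therefore bounded below by a positive number independent of the path. This gives $c$.

If $k=r$, then $H$ takes the values $\pm(1+b)$ alternately at the $2r$th roots of unity. If $\|H-R\|<1+b$, then $\operatorname{Re}R$ alternates in sign at these points. Write $R=p/q$ with polynomials in $z$ of degree at most $r-1$. Then $\operatorname{Re}(p\bar q)$ is a nonzero trigonometric polynomial of degree at most $r-1$ with at least $2r$ zeros, which is impossible. ∎

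### 5.2. Barriers Between Stable Models

The local minimizers above are unstable. Stable models are separated by a different invariant, the Cauchy index. It is the number of real poles at which a function jumps from $-\infty$ to $+\infty$, minus the number at which it jumps the other way. It is constant on continuous families of real rational functions of exact order $r$ [1].

**Theorem 5.2.** *For every $r\ge1$ and $0<\eta<1$, there is a stable scalar $H$ of order $r+2$ such that $\Delta_r^{\rm s}\ge(1-\eta)\varepsilon_{r+1}^{\rm s}>0$.*

Since $\varepsilon_{r+2}^{\rm s}=0$ here, the order $r+1$ in Theorem 4.3(ii) cannot be increased.

*Proof.* Let $0<a<b<1<c$, $h=b^2/4$ and $k=r-1$. Define

$$H_0=U_aU_1+hU_b,\qquad H=H_0+8U_c^k,\qquad R_+=hU_b,\qquad R_-=h+\frac{s}{s+1}.$$

Dropping the term $hU_b$ shows that $\varepsilon_{r+1}^{\rm s}\le h$. We estimate the barrier between realizations $S_\pm\in\mathcal D_r^{\rm s}$ of $R_\pm+8U_c^k$.

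*The endpoints.* Clearly $\mathcal F(S_+)=1$. The error function of $S_-$ is

$$H_0-R_-=U_aU_1-\frac{2hs}{s+b}-\frac{s}{s+1}=\frac{2aU_1}{s+a}-g,\qquad g:=\frac1{s+1}+\frac{2hs}{s+b}.$$

A direct computation gives

$$(1+\omega^2)(b^2+\omega^2)\big(1-|g({\rm i}\omega)|^2\big)=(1-b^4/4)\,\omega^4+(b^3-b^4/4)\,\omega^2\ge0.$$

Using the first expression for $|\omega|\le\sqrt a$ and the second for $|\omega|\ge\sqrt a$, we obtain $\mathcal F(S_-)\le1+2\sqrt a$.

*A loss of order.* The residues of $R_+$ and $R_-$ have opposite signs, so the Cauchy indices of $S_+$ and $S_-$ differ by two. Every path in $\mathcal D_r^{\rm s}$ that joins them therefore contains a system whose transfer function $R$ is stable and of order at most $k$. We claim that, with $\varphi=2\arctan\sqrt b$,

$$\|H-R\|\ge1+h\cos2\varphi-2a/\sqrt b-o(1)\qquad(c\to\infty),\tag{5.2}$$

uniformly over all such $R$. We may assume $\|H-R\|\le2$. Put $\rho=R-8U_c^k$ and $d=\rho(0)\in\mathbb R$.

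We first show that $\rho({\rm i}\sqrt b)=d+o(1)$ uniformly. This is trivial for $k=0$. For $k\ge1$, regard $\psi=R/8$ as a function of $z=U_c(s)$. Since $\|H_0\|\le2$, we have $|\psi-z^k|\le1/2$ on the closed unit disk. By Rouché's theorem $\psi$ has $k$ zeros there, and they satisfy $|z|^k\le1/2$.

Thus $\psi=p/q$, where $p$ is the monic polynomial with these zeros and $\deg q\le k$. On the circle, $|p|$ and $|q|=|p|/|\psi|$ lie between positive constants that depend only on $k$. So $\psi$ has a Lipschitz constant on the circle that depends only on $k$. As $U_c({\rm i}\sqrt b)\to1=U_c(0)$, the assertion follows.

Next, $H_0(0)=1+h$ and $|H_0({\rm i}\sqrt b)+e^{-{\rm i}\varphi}+he^{{\rm i}\varphi}|\le2a/\sqrt b$. If $d\le0$, the error at $s=0$ is at least $1+h$. If $d\ge0$, then, since $\cos\varphi>0$,

$$|H_0({\rm i}\sqrt b)-d|\ge\operatorname{Re}\big[e^{{\rm i}\varphi}\big(d-H_0({\rm i}\sqrt b)\big)\big]\ge1+h\cos2\varphi-2a/\sqrt b.$$

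This proves (5.2).

*Choice of parameters.* We have shown that

$$\Delta_r^{\rm s}\ge h\cos2\varphi-2a/\sqrt b-2\sqrt a-o(1).$$

Choosing first $b$ small, then $a$ small, and then $c$ large gives $\Delta_r^{\rm s}\ge(1-\eta)h$. Theorem 4.3 now implies $\varepsilon_{r+1}^{\rm s}>0$, so the order of $H$ is exactly $r+2$. ∎

### 5.3. Poor Stable Local Minimizers

As soon as two states are removed, a stable local minimizer can be almost as poor as the zero model, even though a model of order two is nearly exact.

**Theorem 5.3.** *For every $r\ge2$ there is $a\in(0,1)$ with the following property. For every $\delta>0$, the function $H=U_a^2+\delta U_1^r$ of order $r+2$ satisfies $\varepsilon_r^{\rm s}\le\delta$. Yet every realization $S_0\in\mathcal D_r^{\rm s}$ of $\delta U_1^r$ has $\mathcal F(S_0)=1$, and all nearby systems with a different transfer function have $\mathcal F>1$.*

*Proof.* Only the last assertion needs proof. Let $\mathcal V$ be the space of real polynomials of degree at most $2r$ in $z=U_1(s)$. We claim that, for small $a$, no nonzero $v\in\mathcal V$ satisfies

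$$\operatorname{Re}(U_a^{-2}v)\ge0\quad\text{on the imaginary axis.}\tag{5.3}$$

Suppose that $v_a$ satisfies (5.3) and $\|v_a\|=1$ along a sequence $a\to0$. A subsequence converges to a nonzero $v\in\mathcal V$. Since $U_a({\rm i}\omega)^2\to1$ for $\omega\ne0$, we have $\operatorname{Re}v\ge0$ on the axis, and hence in the right half-plane. Such a function cannot have a multiple zero at $s=0$.

It follows that $m_a:=|v_a(0)|+a|v_a'(0)|$ is at least a positive constant times $a$, where values and derivatives refer to the variable $s$. By Taylor's theorem, along a further subsequence $v_a(as)/m_a$ converges to $c_0+c_1s$, with real coefficients and $|c_0|+|c_1|=1$. Evaluating (5.3) at ${\rm i}a\tan\theta$ and passing to the limit gives

$$c_0\cos4\theta-c_1\tan\theta\sin4\theta\ge0\qquad(0\le\theta<\pi/2).$$

The values $\theta=0,\pi/4$ force $c_0=0$, and then $\theta=\pi/8,3\pi/8$ force $c_1=0$. This contradiction proves the claim.

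Fix such an $a$. By compactness there is $\kappa>0$ with $\sup_\omega\operatorname{Re}(-U_a^{-2}v)\ge\kappa\|v\|$ for all $v\in\mathcal V$. Every system sufficiently close to $S_0$ has a transfer function $p(z)/q(z)$ with real $p,q$ of degree at most $r$ and $\|1-1/q\|\le\kappa/2$. With $v=p-\delta z^rq\in\mathcal V$, its error is

$$\|U_a^2-v/q\|\ge\sup_\omega\operatorname{Re}\big(1-U_a^{-2}v/q\big)\ge1+\tfrac\kappa2\|v\|.$$

Finally, $v=0$ only if $p/q=\delta z^r$. ∎

## 6. The Effect of a Prescribed Stability Margin

In [13, Section 6], stability is enforced by minimizing over $\mathcal D_r^\beta$. By Sections 3 and 4, in $\mathcal D_r$ and $\mathcal D_r^{\rm s}$ the barrier between a model and a better one is at most twice the error of the first. The margin destroys even this weaker property. The construction uses the classical one-parameter family of partial realizations (see [8]), chosen so that its poles leave the feasible region and then return.

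**Theorem 6.1.** *Let $r\ge3$, $\beta<0$ and $M>0$. There are a scalar $H$ of order $r$ with all poles in $\operatorname{Re}s<\beta$, and a system $S_0\in\mathcal D_r^\beta$ with $\mathcal F(S_0)>0$, such that every path in $\mathcal D_r^\beta$ from $S_0$ to a realization of $H$ contains a system with $\mathcal F\ge M\mathcal F(S_0)$. In particular, $\Delta_r^\beta>0=\varepsilon_r^\beta$ is possible.*

*Proof.* Consider the cubic

$$(x^3+2x^2+2x+1)+\lambda(x^2+x+9).$$

By the Routh–Hurwitz criterion, all its roots have negative real parts for $\lambda=0$ and $\lambda=5$. It has a root with positive real part for $\lambda=-1$, where its constant term is negative, and for $\lambda=1$, where it equals $(x+1)^3+9$.

Multiply both bracketed polynomials by $(x+1)^{r-3}$, and add a small constant to the second to make them coprime. This gives a monic $q_0$ of degree $r$ and a polynomial $k$ of degree $r-1$, coprime to $q_0$, such that $q_\lambda=q_0+\lambda k$ retains these four root properties. Choose real $p_0,l$ of degree less than $r$ with $p_0k-q_0l=1$, and put $p_\lambda=p_0+\lambda l$.

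For real polynomials $p,q$ with $\deg p\le r$ and $q$ monic of degree $r$, define

$$v=p_0q-pq_0=\sum_{j=0}^{2r}v_jx^j.$$

Since $p_0$ and $q_0$ are coprime, the affine map $(p,q)\mapsto v$ is injective, and hence bijective by a dimension count. It sends $(p_\lambda,q_\lambda)$ to the constant $\lambda$. Choose $\delta>0$ so small that $q$ has a root with positive real part everywhere on the faces $v_0=\pm1$ of the box

$$\mathcal B=\{v:\ |v_0|\le1,\ \ |v_j|\le\delta\ \text{ for }j\ge1\}.$$

Now substitute $x=(s-\beta)/\eta$ with small $\eta>0$. Let $H=p_0/q_0$, and let $S_0$ be a realization of $p_5/q_5$ with $\hat E=I$ and characteristic polynomial $\eta^rq_5(x)$. On the imaginary axis we have $x=1/(\eta y)$, where $y=1/({\rm i}\omega-\beta)$ traces a fixed circle. Uniformly for $(p,q)$ in a bounded set,

$$H-\frac pq=\frac{v}{q_0q}=(1+O(\eta))\sum_{j=0}^{2r}v_j(\eta y)^{2r-j}.\tag{6.1}$$

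In particular, $0<\mathcal F(S_0)=O(\eta^{2r})$.

Traverse a feasible path backward, starting from the realization of $H$, where $\hat E$ is invertible. While $\hat E$ is invertible, define $q(x)=\det(s\hat E-\hat A)/(\eta^r\det\hat E)$ and $p=qH(\cdot\,;S)$. These vary continuously, and initially $v=0$.

The matrix $\hat E$ cannot become singular while $v$ stays in $\mathcal B$. Indeed, $q$ is bounded there, so $\det(s\hat E-\hat A)$ would vanish identically in the limit, contradicting regularity. Since $S_0$ corresponds to $v=5\notin\mathcal B$, the path reaches the boundary of $\mathcal B$.

The faces $v_0=\pm1$ are infeasible, so at that point $|v_j|=\delta$ for some $j\ge1$. By (6.1) and the equivalence of norms on polynomials in $y$ of degree at most $2r$, the error there is at least $c\,\eta^{2r-1}$, with $c>0$ independent of $\eta$ and of the path. This exceeds $M\mathcal F(S_0)$ for small $\eta$. ∎

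## 7. Conclusion

Local optimality in $\mathcal L_\infty$ model reduction gives no approximation guarantee, even for stable models when $r\ge2$. The traps are nevertheless shallow. For unstructured descriptor systems, their depth is at most $2\varepsilon_r$ without stability constraints and at most $2\varepsilon_{r+1}^{\rm s}$ with them. A fixed stability margin removes this protection for $r\ge3$.

We have not determined where in $[1,2]$ the best constants lie. Moreover, our paths are built from a good reference model, so they do not by themselves provide an algorithm. It would be useful to know whether a nonmonotone method that tolerates increases of this size can find such paths in practice.
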